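\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}

\begin{document}
\title{On the Tsallis entropy of quantum spin systems\\ in thermal equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Let $X$ be the reduced density matrix of a cube $\Lambda\subset\mathbb{Z}^d$ in an equilibrium state at inverse temperature $\beta$.
We prove that $|\Lambda|^{-1}\log Tr[X^q]$ converges to $\psi(q\beta)-q\psi(\beta)$ for every $q>0$, where $\psi$ is the pressure.
This holds in every dimension and at every positive temperature, for translation invariant few-body interactions with summable power-law decay.
For finite range interactions we obtain an error of surface order, and hence a thermal area law for the R\'enyi entropies of all positive orders.
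For each $q<1/2$, the formula fails for a spin chain with exponentially decaying many-body interactions.
Applications are given to the eigenvalues of $X$, to the Tsallis relative entropy between two temperatures and, for finite range, to the maximum entropy principle.

\section{Introduction}

The Tsallis entropy \cite{Tsa} was proposed as the basis of a statistical mechanics in which entropy is not additive.
Furuichi \cite{Fur} treated its maximum entropy principle and a generalized free energy by matrix trace inequalities, for a single Hamiltonian matrix.
A thermodynamic system, however, is part of a larger one, and its state is a partial trace of a Gibbs matrix.
The purpose of this paper is to find the Tsallis entropy of such a state.

For a Gibbs matrix $Y=e^{-\beta H}/Z(\beta)$ we have $Tr[Y^q]=Z(q\beta)/Z(\beta)^q$, so that the entropy of order $q$ is given by the free energies at two temperatures \cite{Bae}.
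For the reduced state $X$ of a region $\Lambda$ one expects
\begin{equation}\label{formula}
\log Tr[X^q]=\log Z(q\beta)-q\log Z(\beta)+o(|\Lambda|).
\end{equation}
For integer $q$ this is familiar from the replica method \cite{SHKM}.
For all $q$ it would follow from the weak Gibbs property $e^{-o(|\Lambda|)}Y\le X\le e^{o(|\Lambda|)}Y$,
which holds for finite range chains and at high temperature \cite{Ara1,LRB,HMO,JPT}.
But Pettinari \cite{Pet} and Wesle \cite{Wes} have recently disproved that property for finite range interactions in two dimensions.
The situation for area laws is similar.
The von Neumann mutual information obeys one at all temperatures \cite{WVHC},
while the R\'enyi versions in \cite{KAA,SASC}, which concern other quantities, are for essentially one-dimensional systems, high temperature or commuting interactions.

We show that (\ref{formula}) is nevertheless true for all $q>0$, in every dimension and at every positive temperature, under the conditions (A1) and (A2) below (Theorem \ref{limit}).
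They allow pair interactions decaying like $|x|^{-\alpha}$ for any $\alpha>d$.
For finite range the error is of surface order (Theorem \ref{area}).
The range $q\ge 1/2$ follows from a short trace inequality which needs no locality.
Below $1/2$ that inequality is false (Theorem \ref{counter}), and most of our work concerns this range.

Several of our tools have precedents.
An expansion in the boundary terms was combined with H\"older's inequality in \cite{SDHS} to bound the negativity.
The order $1/2$ is also a threshold for the growth of entanglement in real time \cite{Kim}.
Gibbs matrices are cut into high temperature slices in \cite{Has,MSVC,KAA}.
Our choice of a rarely crossed length scale in section 4 is modelled on the choice of a rarely crossed cut in \cite{AKLV}.

We now fix the notation. For invertible density matrices, the Tsallis entropy and the Tsallis relative entropy are
$$
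S_\lambda(X)\equiv\frac{Tr[X^{1-\lambda}]-1}{\lambda},\qquad
D_\lambda(X|Y)\equiv\frac{1-Tr[X^{1-\lambda}Y^\lambda]}{\lambda}.
$$
Their limits at $\lambda=0$ are the von Neumann entropy $S_0$ and the Umegaki relative entropy $D_0$.
We put $q\equiv1-\lambda$, so that $Tr[X^q]=1+\lambda S_\lambda(X)$. The R\'enyi entropy is $R_q(X)\equiv\lambda^{-1}\log Tr[X^q]$.
The operator norm is written $\|A\|$, and $\|A\|_p\equiv(Tr[|A|^p])^{1/p}$ for $p>0$.

Each site of $\mathbb{Z}^d$ carries the space $\mathbb{C}^n$.
An interaction $\Phi$ assigns to each finite set $\Gamma$ a Hermitian matrix $\Phi(\Gamma)$ acting on the sites of $\Gamma$, and is always translation invariant.
We call it {\it admissible} if, for some $k$ and some $0<\eta\le1$,
\begin{itemize}
\item[(A1)] $\Phi(\Gamma)=0$ whenever $|\Gamma|>k$;
\item[(A2)] $\sum_{\Gamma\ni0}(1+{\rm diam}\,\Gamma)^\eta\|\Phi(\Gamma)\|<\infty$.
\end{itemize}
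Finite range interactions are admissible. For a finite set $\Lambda$ we put
$$
H=H_\Lambda\equiv\sum_{\Gamma\subset\Lambda}\Phi(\Gamma),\qquad Z(t)=Z_\Lambda(t)\equiv Tr[e^{-tH}],\qquad Y_t\equiv e^{-tH}/Z(t).
$$
The pressure is $\psi(t)\equiv\lim|\Lambda|^{-1}\log Z_\Lambda(t)$. Limits in $\Lambda$ are taken along the cubes $\{0,\dots,L-1\}^d$.

Let $0<\beta<\infty$. An {\it equilibrium matrix} on $\Lambda$ is the reduced density matrix either of the Gibbs state of a finite set $\Omega\supset\Lambda$,
or of any $\beta$-KMS state \cite{BR} on $\Omega=\mathbb{Z}^d$.
For finite range, $|\partial\Lambda|$ denotes the number of sets $\Gamma\subset\Omega$ with $\Phi(\Gamma)\ne0$ which meet both $\Lambda$ and $\Omega\setminus\Lambda$.
For a cube it is $O(L^{d-1})$.

\section{Trace inequalities for reduced Gibbs states}

In this section $H$ and $K$ are arbitrary Hermitian matrices, and $Z(t)$ and $Y_t$ are defined from $H$ as above. We consider
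\begin{equation}\label{total}
\widehat H=H\otimes I+I\otimes K+W,\qquad W=\sum_{a=1}^\kappa g_aA_a\otimes B_a,\qquad w\equiv\sum_ag_a,
\end{equation}
where $W$ is Hermitian, $g_a\ge0$, and $A_a,B_a$ are contractions. The reduced Gibbs state is
\begin{equation}\label{reduced}
X=Tr_2[e^{-\beta\widehat H}]/\widehat Z,\qquad \widehat Z\equiv Tr[e^{-\beta\widehat H}].
\end{equation}
Adding a constant to $K$, we assume $Tr[e^{-\beta K}]=1$. Since $\|W\|\le w$, we then have
\begin{equation}\label{partition}
|\log\widehat Z-\log Z(\beta)|\le\beta w.
\end{equation}
We begin with two known lemmas.

\begin{Lem} {\bf (\cite{McC})} \label{schatten}
Let $p>0$.
\begin{itemize}
\item[(i)] If $0<s\le\min\{1,p\}$, then $\|A+B\|_p^s\le\|A\|_p^s+\|B\|_p^s$.
\item[(ii)] For contractions $Q_j$ and numbers $t_j\ge0$ with sum $t>0$,
$$\|e^{-t_0H}Q_1e^{-t_1H}\cdots Q_re^{-t_rH}\|_p\le\|e^{-tH}\|_p.$$
\end{itemize}
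\end{Lem}
Part (ii) is H\"older's inequality with the exponents $pt/t_j$.

\begin{Lem} {\bf (\cite{HP1})} \label{hp}
We have $\log X\ge\log Y_\beta-2\beta wI$ and $D_0(X|Y_\beta)\le2\beta w$.
\end{Lem}
{\it Proof}:
By (\ref{partition}), the logarithms of $\widehat X\equiv e^{-\beta\widehat H}/\widehat Z$ and $Y_\beta\otimes e^{-\beta K}$ differ by at most $2\beta w$ in norm.
The monotonicity of $D_0$ under the partial trace gives the second inequality. It also gives
$$D_0(\rho|X)\le D_0(\rho\otimes e^{-\beta K}|\widehat X)\le D_0(\rho|Y_\beta)+2\beta w$$
for every density matrix $\rho$, which is the first.
\hfill\qed

\medskip
For a matrix $M$ on the tensor product, put $\|M\|_{(p)}\equiv\|(Tr_2[MM^*])^{1/2}\|_p$.
This is $\|\cdot\|_p$ of the rectangular matrix with entries $M_{i\alpha,j\alpha'}$, row index $i$ and column index $(j,\alpha,\alpha')$.
Hence it satisfies Lemma \ref{schatten}(i). With $b\equiv\beta/2$ we have
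\begin{equation}\label{mixed}
\|U\otimes V\|_{(p)}=\|U\|_p\|V\|_2,\qquad Tr[X^q]=\widehat Z^{-q}\,\|e^{-b\widehat H}\|_{(2q)}^{2q}.
\end{equation}

A {\it history} $h$ is a finite sequence of points $(t_1,a_1),\dots,(t_r,a_r)$ with $r\ge0$ and $0<t_1<\dots<t_r<b$.
We give histories the measure $d\mu=\prod_jg_{a_j}dt_j$. For any numbers $z_a\ge0$,
\begin{equation}\label{poisson}
\int\prod_jz_{a_j}\,d\mu(h)=\exp\Big(b\sum_ag_az_a\Big).
\end{equation}
The Dyson series reads
\begin{equation}\label{dyson}
e^{-b\widehat H}=\int U(h)\otimes V(h)\,d\mu(h),\qquad
U(h)\equiv e^{-t_1H}A_{a_1}e^{-(t_2-t_1)H}\cdots A_{a_r}e^{-(b-t_r)H},
\end{equation}
where $V(h)$ is $(-1)^r$ times the same product formed with $K$ and $B_a$.
Lemma \ref{schatten}(ii) gives $\|U(h)\|_p\le\|e^{-bH}\|_p$ and $\|V(h)\|_2\le1$.

\begin{The}\label{half}
For the matrix $X$ in (\ref{reduced}),
$$
e^{-2q\beta w}\,Tr[Y_\beta^q]\le Tr[X^q]\le e^{2q\beta w}\,Tr[Y_\beta^q],
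$$
where the first inequality holds for $q>0$ and the second for $q\ge1/2$.
\end{The}
{\it Proof}:
The first inequality follows from Lemma \ref{hp} and the monotonicity of $A\mapsto Tr[e^A]$.
If $q\ge1/2$, then $\|\cdot\|_{(2q)}$ is a norm, and (\ref{poisson}) and (\ref{dyson}) give $\|e^{-b\widehat H}\|_{(2q)}\le e^{bw}\|e^{-bH}\|_{2q}$.
Now apply (\ref{partition}) and (\ref{mixed}).
\hfill\qed

\medskip
The restriction $q\ge1/2$ cannot be removed, even at the order of the volume.

\begin{The}\label{counter}
Let $0<q<1/2$ and $\beta=1$. There is an interaction on $\mathbb{Z}$ with $n=3$, decaying exponentially in ${\rm diam}\,\Gamma$,
for which $w$ is bounded uniformly over all intervals $\Lambda$, and for which every infinite volume limit of the Gibbs states satisfies
$$\liminf_\Lambda|\Lambda|^{-1}\log Tr[X^q]>\psi(q)-q\psi(1).$$
\end{The}
{\it Proof}:
Take a basis $|0\rangle,|1\rangle,|*\rangle$, and put $E=|0\rangle\langle0|+|1\rangle\langle1|$, $F=|0\rangle\langle1|+|1\rangle\langle0|$ and $G=|*\rangle\langle*|$.
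Let $\gamma>1$ and $\varepsilon>0$. The one-site term is $\gamma(I-|0\rangle\langle0|)$, and the other terms are the translates of
$$
\Phi([-1,2r])=-e^{-\varepsilon r}G_{-1}G_{2r}\prod_{j=0}^{r-1}\frac{E_jE_{j+r}+F_jF_{j+r}}{2},\qquad r\ge1.
$$
Each is $e^{-\varepsilon r}$ times an average of tensor products of contractions. Thus $w\le w_0\equiv\sum_r(4r+4)e^{-\varepsilon r}$.
The projections $-e^{\varepsilon r}\Phi([-1,2r])$ are mutually orthogonal and are dominated by $G_{-1}$.
Hence $H\ge(\gamma-1)\sum_x(I-|0\rangle\langle0|_x)$. Since also $H|0\cdots0\rangle=0$, we get
\begin{equation}\label{smallZ}
1\le Z_\Lambda(t)\le(1+2e^{t(1-\gamma)})^{|\Lambda|},\qquad t>0.
\end{equation}

Let $\Lambda=[0,L-1]$, $\Lambda'=[-1,2L]$, and let $\Omega\supset\Lambda'$ be finite. All $G_x$ commute with $H_\Omega$.
Consider the invariant subspace on which the sites $-1$ and $2L$ are in the state $*$ and no site between them is.
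There the $2L$ inner qubits are decoupled from the rest, and have the Hamiltonian
$$H'=\gamma\sum_{j=0}^{2L-1}|1\rangle\langle1|_j-e^{-\varepsilon L}\prod_{j=0}^{L-1}\frac{I+F_jF_{j+L}}2.$$
The partition function of the rest is at least $e^{-2\gamma}Z_{\Omega\setminus\Lambda'}(1)$, because the many-body terms are non-positive.
Also $Z_\Omega(1)\le e^{w_0}Z_{\Lambda'}(1)Z_{\Omega\setminus\Lambda'}(1)$. Therefore
$$X\ge e^{-2\gamma-w_0}Z_{\Lambda'}(1)^{-1}\,Tr_{[L,2L-1]}[e^{-H'}].$$
The partial trace is diagonal, since $H'$ conserves the parity of each pair $(j,j+L)$.
Its entry at $z\in\{0,1\}^L$ is at least $\langle z,z|e^{-H'/2}|0,0\rangle^2$.
All terms of the Dyson series of this matrix element are non-negative, and the first order term is at least
$$e^{-\varepsilon L}2^{-L}\int_0^{1/2}e^{-2\gamma Lt}dt\ge\frac{e^{-\varepsilon L}2^{-L}}{4\gamma L}.$$
This bounds $2^L$ eigenvalues of $X$ from below, uniformly in $\Omega$. With (\ref{smallZ}) we obtain
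$$\liminf_L L^{-1}\log Tr[X^q]\ge(1-2q)\log2-2q\varepsilon-2q\log(1+2e^{1-\gamma}),$$
whereas $\psi(q)-q\psi(1)\le\log(1+2e^{q(1-\gamma)})$. It remains to take $\varepsilon$ small and $\gamma$ large.
\hfill\qed

\medskip
This interaction satisfies (A2) but not (A1). We close the section by reducing the admissible case to matrices.

\begin{Lem}\label{kms}
Let $\Phi$ be admissible. Every equilibrium matrix on $\Lambda$ is a limit of matrices (\ref{reduced}) in which $H=H_\Lambda$,
$K$ is some Hermitian matrix on the sites of $\Omega\setminus\Lambda$ with $\Omega$ finite,
and $W=W_\Omega$ is the sum of the $\Phi(\Gamma)$ with $\Gamma\subset\Omega$ meeting both $\Lambda$ and $\Omega\setminus\Lambda$.
\end{Lem}
{\it Proof}:
Only a KMS state $\omega$ needs an argument. Let $W_\infty$ be the norm limit of $W_\Omega$. We use three known facts.
By the Gibbs condition \cite[Section 6.2.2]{BR}, $\omega$ is the perturbation by $W_\infty$ of a faithful product state $\omega_0=Y_\beta\otimes\omega'$.
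This perturbed state is the unique minimizer of $\phi\mapsto D_0(\phi|\omega_0)+\beta\phi(W_\infty)$ \cite[Chapter 12]{OP}.
Finally, $D_0(\phi|\omega_0)$ is the increasing limit of the relative entropies $D_0^\Omega(\phi|\omega_0)$ of the restrictions to finite sets \cite[Chapter 5]{OP}.

Let $e^{-\beta K}$ be the density matrix of $\omega'$ on $\Omega\setminus\Lambda$, and let $\phi_\Omega$ be the Gibbs state of $\widehat H$.
It minimizes $D_0^\Omega(\phi|\omega_0)+\beta\phi(W_\Omega)$. Hence, for $\Omega'\subset\Omega$,
$$D_0^{\Omega'}(\phi_\Omega|\omega_0)+\beta\phi_\Omega(W_\Omega)\le D_0(\omega|\omega_0)+\beta\omega(W_\Omega).$$
Letting first $\Omega$ and then $\Omega'$ increase to $\mathbb{Z}^d$, we see that every limit point of $\phi_\Omega$ is a minimizer, and so equals $\omega$.
\hfill\qed

\medskip
All estimates below are uniform in $\Omega$ and $K$, so it is enough to prove them for (\ref{reduced}).

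\section{Area law for finite range interactions}

In this section we treat all $q>0$ for finite range. When $2q<1$, Lemma \ref{schatten}(i) controls sums but not integrals,
so we have to replace (\ref{dyson}) by a sum with few significant terms.

A {\it Weyl matrix} on $\mathbb{C}^n$ is a product of a power of the cyclic shift and a power of ${\rm diag}(e^{2\pi ij/n})$. We use the same name for tensor products of these.
They form an orthogonal basis of unitaries. Up to phases, they commute and are closed under multiplication.
Expanding in this basis, we write each non-zero $\Phi(\Gamma)$ as a sum of at most $n^{2k}$ {\it terms}.
A term is a phase times a Weyl matrix times a weight in $[0,\|\Phi(\Gamma)\|]$, and we call $\Gamma$ its support.
This puts $W$ in the form (\ref{total}), with Weyl matrices $A_a$. For finite range, $\kappa$ and $w$ are at most a constant times $|\partial\Lambda|$.

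We also put $A(t)\equiv e^{tH}Ae^{-tH}$. If $[0,b]$ is divided into $m$ slices of length $\tau$, then
\begin{equation}\label{slices}
U(h)=\prod_{l=1}^m\Big(e^{-\tau H}\prod_{j:\,(l-1)\tau<t_j\le l\tau}A_{a_j}(l\tau-t_j)\Big),
\end{equation}
with the factors ordered from left to right.

\begin{Lem}\label{sum}
Let $\Phi$ have finite range and let $0<s\le1$. There is an integer $m\ge2$, depending only on $\Phi,\beta$ and $s$, such that
$$e^{-b\widehat H}=\sum_{\bf r}U_{\bf r}\otimes V_{\bf r},\qquad \sum_{\bf r}\|V_{\bf r}\|_2^s\le e^{m\kappa},$$
where each $U_{\bf r}$ has the form $e^{-\tau H}Q_1\cdots e^{-\tau H}Q_m$ with $\tau=b/m$ and unitary $Q_l$.
\end{Lem}
{\it Proof}:
Choose $J>0$ and $\Delta\ge1$ so that all weights are at most $J$ and each support meets the supports of at most $\Delta$ terms. Choose $m\ge2$ so that
\begin{equation}\label{tau}
(2J\tau)^s(\Delta+1)^2\le1/2.
\end{equation}
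In the series $A_a(t)=\sum_jt^j\,{\rm ad}_H^j(A_a)/j!$, expand $H$ into its terms, and group the nested commutators by the multiset ${\bf c}$ of terms which they use.
A multiset of size $j$ has at most $j!$ orderings. Each of them gives a multiple of the same Weyl matrix $Q_{a,{\bf c}}$, with a coefficient of modulus at most $(2J)^j$. Thus
\begin{equation}\label{local}
A_a(t)=\sum_{\bf c}f_{a,{\bf c}}(t)Q_{a,{\bf c}},\qquad |f_{a,{\bf c}}(t)|\le(2J\tau)^{|{\bf c}|}\quad(0\le t\le\tau).
\end{equation}
A nested commutator vanishes unless each new support meets an earlier one.
So we keep only those ${\bf c}$ which can be arranged in a tree with root $a$, in which the supports of neighbours meet.
A depth-first walk around this tree has $2|{\bf c}|$ steps, each going back or going to one of at most $\Delta$ terms.
Hence there are at most $(\Delta+1)^{2j}$ such multisets of size $j$, and (\ref{tau}) gives $\sum_{\bf c}(2J\tau)^{s|{\bf c}|}\le2$.

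Insert (\ref{local}) in (\ref{slices}). Each point of the history now has a type $\xi=(l,a,{\bf c})$, where $l$ is its slice.
Let ${\bf r}=(r_\xi)$ count the points of each type.
Since Weyl matrices commute up to phases, the resulting product is a scalar multiple of a matrix $U_{\bf r}$ of the stated form, which depends only on ${\bf r}$.
We absorb the scalars and the integration into the second tensor factor. As $\|V(h)\|_2\le1$, this gives
$$\|V_{\bf r}\|_2\le\prod_\xi\frac{x_\xi^{r_\xi}}{r_\xi!},\qquad x_\xi\equiv\tau g_a(2J\tau)^{|{\bf c}|}.$$
By (\ref{tau}) we have $x_\xi^s\le1/8$ and $\sum_\xi x_\xi^s\le m\kappa/4$. In particular all the series converge absolutely, and
$$\sum_{\bf r}\|V_{\bf r}\|_2^s\le\prod_\xi(1-x_\xi^s)^{-1}\le e^{m\kappa}.$$
\hfill\qed

\begin{The}\label{area}
Let $\Phi$ have finite range, and let $\beta>0$ and $q>0$. There is a constant $C=C(\Phi,\beta,q)$ such that every equilibrium matrix $X$ on every finite set $\Lambda$ satisfies
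$$\big|\log Tr[X^q]-\log Z(q\beta)+q\log Z(\beta)\big|\le C|\partial\Lambda|.$$
\end{The}
{\it Proof}:
The lower bound is in Theorem \ref{half}. Apply Lemma \ref{sum} with $s=\min\{1,2q\}$, and let $q'\ge q$ and $0\le u\le\tau$.
The matrix $e^{uH}$ can be absorbed into the first factor of $U_{\bf r}$, so Lemma \ref{schatten} gives
$$\|(e^{uH}\otimes I)e^{-b\widehat H}\|_{(2q')}^s\le e^{m\kappa}\|e^{-(b-u)H}\|_{2q'}^s.$$
By (\ref{partition}) this implies
\begin{equation}\label{weighted}
Tr[(e^{uH}Xe^{uH})^{q'}]\le e^{q'(2m\kappa/s+\beta w)}\,\frac{Z(q'(\beta-2u))}{Z(\beta)^{q'}}.
\end{equation}
The upper bound is the case $u=0$, $q'=q$.
\hfill\qed

\medskip
The pseudo-additivity of the Tsallis entropy says that $1+\lambda S_\lambda$ is multiplicative on product states.
By the next corollary, it remains true in thermal equilibrium up to a factor $e^{O(|\partial\Lambda|)}$.

\begin{Cor}
Let $\Phi$ have finite range, and let $q>0$, $q\ne1$. The Gibbs state $X_\Omega$ of a finite set $\Omega$ and its two marginals satisfy
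$$|R_q(X_\Lambda)+R_q(X_{\Omega\setminus\Lambda})-R_q(X_\Omega)|\le C(\Phi,\beta,q)\,|\partial\Lambda|.$$
\end{Cor}
{\it Proof}:
Apply Theorem \ref{area} to both parts, and use $|\log Z_\Omega(t)-\log Z_\Lambda(t)-\log Z_{\Omega\setminus\Lambda}(t)|\le tw$ for $t=\beta$ and $t=q\beta$.
\hfill\qed

\section{Thermodynamic limit for long range interactions}

In this section we consider all admissible interactions.
The proof of Lemma \ref{sum} does not apply, since the $s$-th powers of the weights need not be summable.
Instead we cut $\Lambda$ into blocks, whose size is chosen according to the history.

\begin{The}\label{limit}
Let $\Phi$ be admissible, $\beta>0$ and $q=1-\lambda>0$. For any choice of equilibrium matrices $X$ on the cubes $\Lambda$,
$$\lim_\Lambda\frac1{|\Lambda|}\log\big(1+\lambda S_\lambda(X)\big)=\psi(q\beta)-q\psi(\beta).$$
\end{The}
{\it Proof}:
Let $\Lambda$ have side $L$ and put $N=L^d$.
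For an integer $\ell\le L$, the {\it $\ell$-blocks} are the intersections of $\Lambda$ with the cubes $\ell x+\{0,\dots,\ell-1\}^d$, $x\in\mathbb{Z}^d$.
At most $2^dN/\ell^d$ of them are non-empty.
We call a term {\it $\ell$-crossing} if its support meets $\Lambda$ and is not contained in one $\ell$-block. All terms of $W$ are $\ell$-crossing.

If $0\in\Gamma$, a block has at most $\ell^d\min\{1,2d\,{\rm diam}\,\Gamma/\ell\}$ sites $x$ for which $x+\Gamma$ leaves the block.
By (A1) and (A2), the total weight of the $\ell$-crossing terms is therefore at most $C\ell^{-\eta}N$.
Here and below, $C$ denotes constants depending only on $\Phi,\beta$ and $q$.
Taking $\ell=L$ gives $w=o(N)$.
So Theorem \ref{half} proves the lower bound, and also the upper bound if $q\ge1/2$.
It remains to estimate $\|e^{-b\widehat H}\|_{(p)}$ for $p=2q<1$.

\medskip\noindent
(i) {\it Choice of the scale.}
Fix $\delta>0$ and integers $\ell\ge2$ and $m\ge1$. Put $\ell_1=\ell$ and $\ell_{i+1}=\ell_i^2$, and let $L\ge\ell_m$.
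The partitions into blocks are nested, so an $\ell_{i+1}$-crossing term is $\ell_i$-crossing.
Let $H_i$ be the sum of $H_B$ over the $\ell_i$-blocks $B$, and let $w_i$ be the total weight of the $\ell_i$-crossing terms. Then
\begin{equation}\label{wi}
w_i\le C\ell_i^{-\eta}N,\qquad \|e^{-bH_i}\|_p\le e^{bw_i}\|e^{-bH}\|_p.
\end{equation}

The matrix $\widehat H$ has the form (\ref{total}) with $H_1$ in place of $H$ and the $\ell_1$-crossing terms in place of $W$. We use the corresponding series (\ref{dyson}).
Let $r_i(h)$ be the number of points of $h$ whose term is $\ell_i$-crossing. Call $i\in\{1,\dots,m\}$ {\it good} for $h$ if
$$r_i(h)\log\ell_i\le\delta N.$$
Write $e^{-b\widehat H}=M_0+M_1+\dots+M_m$, where $M_0$ comes from the histories with no good index, and $M_i$ from those whose largest good index is $i$.

The latter condition depends only on the $\ell_i$-crossing points. We may therefore integrate freely over all the other points.
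Their terms add up to $(H_i-H_1)\otimes I$, so between consecutive $\ell_i$-crossing points this integration produces the Dyson series of $e^{-tH_i}$. Hence
\begin{equation}\label{Mi}
M_i=\int_{{\cal E}_i}U_i(h)\otimes V(h)\,d\mu(h),
\end{equation}
where $U_i$ is formed with $H_i$, and ${\cal E}_i$ is a set of histories consisting of at most $\delta N/\log\ell_i$ points, all $\ell_i$-crossing.
By (\ref{poisson}), $\mu({\cal E}_i)\le e^{bw_i}$.

\medskip\noindent
(ii) {\it Histories with no good index.}
Let ${\cal E}_0$ be the set of these histories. On it, $\sum_ir_i(h)\log\ell_i>m\delta N$.
For a term $a$, let $j$ be the largest index for which $a$ is $\ell_j$-crossing, and put $z_a=(\ell_1\cdots\ell_j)^{\eta/4}\le\ell_j^{\eta/2}$.
The product of the $z_a$ over a history is $\exp(\frac\eta4\sum_ir_i(h)\log\ell_i)$. Thus (\ref{poisson}) and (\ref{wi}) give
$$\mu({\cal E}_0)\le\exp\Big(-\frac{\eta m\delta N}4+b\sum_jw_j\ell_j^{\eta/2}\Big)\le\exp\Big(-\frac{\eta m\delta N}4+CN\Big).$$
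The constant does not depend on $m$ or $\ell$, because $\ell_j\ge2^{2^{j-1}}$.
The rectangular matrix defining $\|M_0\|_{(p)}$ has $n^N$ rows, so
$$\|M_0\|_{(p)}\le n^{N/p}\|M_0\|_2\le n^{N/p}\mu({\cal E}_0)\|e^{-bH_1}\|_2.$$
Since $\|\cdot\|_2\le\|\cdot\|_p$, we can now fix $m$, depending on $\delta$ but not on $L$, so that
\begin{equation}\label{M0}
\|M_0\|_{(p)}\le\|e^{-bH_1}\|_p.
\end{equation}

\medskip\noindent
(iii) {\it Histories with a good index.}
Fix $i\ge1$. Every $\ell_i$-block has $\|H_B\|\le C\ell_i^d$.
Divide $[0,b]$ into $T\le C\ell_i^d$ slices of length $\tau$, in such a way that $2\tau\|H_B\|\le2^{-1/p}$ for all $B$.
For a one-site Weyl matrix $A$ in the block $B$ and $0\le t\le\tau$,
\begin{equation}\label{taylor}
e^{tH_i}Ae^{-tH_i}=\sum_{j\ge0}(t/\tau)^j\,2^{-j/p}A^{[j]},\qquad A^{[j]}\equiv2^{j/p}\tau^j\,{\rm ad}_{H_B}^j(A)/j!,
\end{equation}
and each $A^{[j]}$ is a contraction acting in $B$.

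Write $U_i(h)$ as in (\ref{slices}). By (A1), each $A_a$ is a product of at most $k$ one-site Weyl matrices, which we take in a fixed order and expand by (\ref{taylor}).
Each factor then carries a {\it letter} $(l,A,j)$, where $l$ is its slice.
The {\it word} $\zeta$ of the whole product records, for each block, the ordered list of the letters in that block. Let $|\zeta|$ be the sum of the $j$ over all letters.

Matrices acting in different blocks commute. So the product is a scalar multiple of a matrix
$U_\zeta=e^{-\tau H_i}Q_1\cdots e^{-\tau H_i}Q_T$, with contractions $Q_l$ which depend only on $\zeta$.
For a given history each word occurs at most once, with a coefficient of modulus at most $2^{-|\zeta|/p}$. Hence (\ref{Mi}) becomes
$$M_i=\sum_\zeta U_\zeta\otimes V_\zeta,\qquad \|V_\zeta\|_2\le2^{-|\zeta|/p}e^{bw_i}.$$
The words which occur have at most $R=\lfloor k\delta N/\log\ell_i\rfloor$ letters.
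If there are $\nu$ blocks, the lengths of the lists can be chosen in $\binom{R+\nu}{\nu}\le2^{R+\nu}$ ways.
For each letter in a given block there are at most $Tn^2\ell_i^d$ choices of $(l,A)$, and $\sum_j2^{-j}=2$. Therefore
$$\sum_\zeta2^{-|\zeta|}\le2^\nu(4Tn^2\ell_i^d)^R\le\exp(2^d\ell^{-d}N+C\delta N),$$
where we used $\log(4Tn^2\ell_i^d)\le C\log\ell_i$. Lemma \ref{schatten} and (\ref{wi}) now give
\begin{equation}\label{Mibound}
\|M_i\|_{(p)}^p\le e^{C(\delta+\ell^{-\eta})N}\|e^{-bH}\|_p^p.
\end{equation}

By (\ref{wi}) and (\ref{M0}), the bound (\ref{Mibound}) also holds for $i=0$.
We add the $m+1$ bounds by Lemma \ref{schatten}(i), and use (\ref{partition}) and (\ref{mixed}). This yields
$$\limsup_\Lambda N^{-1}\log Tr[X^q]\le\psi(q\beta)-q\psi(\beta)+C(\delta+\ell^{-\eta}).$$
Finally let $\delta\to0$ and $\ell\to\infty$.
\hfill\qed

\medskip
Because arbitrarily small $q$ are allowed, we recover the weak Gibbs property at the level of eigenvalues, apart from the smallest ones.

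\begin{Cor}\label{eigen}
In the setting of Theorem \ref{limit}, let $x_1\ge x_2\ge\cdots$ and $y_1\ge y_2\ge\cdots$ be the eigenvalues of $X$ and $Y_\beta$. For every $0<\varepsilon<1$,
$$\max\big\{|\log x_j-\log y_j|:\ j\le(1-\varepsilon)n^{|\Lambda|}\big\}=o(|\Lambda|).$$
\end{Cor}
{\it Proof}:
Put $N=|\Lambda|$ and $\sigma(u)\equiv\inf_{t\in\mathbb{R}}\{\psi(t)+tu\}$.
The distribution of the eigenvalues of $H/N$ satisfies the large deviation principle with rate function $\log n-\sigma$ \cite[Theorem 4.4]{ORB}.
The function $\psi$ is differentiable at $0$, since the trace is the only equilibrium state there.
So the concave function $\sigma$ attains its maximum $\log n$ only at $u_0=-\psi'(0)$, and for $u<u_0$ the infimum may be restricted to $t>0$.

Lemma \ref{hp} gives $\log x_j\ge\log y_j-o(N)$ for all $j$.
If the claim fails, there are a subsequence of cubes and indices $j\le(1-\varepsilon)n^N$ such that
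$$N^{-1}\log j\to\theta,\qquad N^{-1}\log(Z(\beta)x_j)\to-\beta u_1,\qquad N^{-1}\log(Z(\beta)y_j)\to-\beta u_2,$$
with $u_1<u_2$. Here $u_2$ is the limit of the $j$-th smallest eigenvalue of $H/N$.
The large deviation upper bound gives $u_2\le u_0$, and the lower bound gives $\sigma(u)\le\theta$ for $u<u_2$.
On the other hand, $jx_j^q\le Tr[X^q]$ and Theorem \ref{limit} give $\theta\le\psi(q\beta)+q\beta u_1$ for all $q>0$, that is, $\sigma(u_1)\ge\theta$.
But $\sigma(u_1)<\sigma(u_0)$, so concavity gives $\sigma(u)>\sigma(u_1)$ for $u_1<u<u_2$. This is a contradiction.
\hfill\qed

\begin{Rem}
The limit in Theorem \ref{limit} is the same for all coexisting phases, and Theorem \ref{counter} shows that (A1) cannot be dropped.
We claim nothing for $q<0$, where $Tr[X^q]$ is governed by the eigenvalues left out of Corollary \ref{eigen}.
\end{Rem}

\section{Tsallis relative entropy and maximum entropy principle}

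In this section we combine the preceding results with the following inequality. The case $r=1$ is the Golden-Thompson inequality.

\begin{Lem} {\bf (\cite{Ara2,HP2})} \label{gt}
For Hermitian matrices $A,B$ and $r>0$, we have $Tr[e^{r(A+B)}]\le Tr[(e^{B/2}e^Ae^{B/2})^r]$.
\end{Lem}

For finite range chains, the mean value of $\log(1-\lambda D_\lambda)$ between equilibrium states exists by \cite{HMO}.
We obtain it in every dimension when the two states belong to the same interaction.

\begin{The}\label{relative}
Let $\Phi$ be admissible, and let $X$ and $X'$ be equilibrium matrices of $\Phi$ on the cubes $\Lambda$, at the inverse temperatures $\beta>0$ and $\beta'>0$.
\begin{itemize}
\item[(i)] For $0<\lambda<1$ and $\bar\beta\equiv(1-\lambda)\beta+\lambda\beta'$,
$$\log\big(1-\lambda D_\lambda(X|X')\big)=\log Z(\bar\beta)-(1-\lambda)\log Z(\beta)-\lambda\log Z(\beta')+o(|\Lambda|).$$
\item[(ii)] $D_0(X|X')=D_0(X|Y_{\beta'})+o(|\Lambda|)$.
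\end{itemize}
If $\Phi$ has finite range, both errors are $O(L^{d-1})$.
\end{The}
{\it Proof}:
\begin{itemize}
\item[(i)] Lemmas \ref{gt} and \ref{hp} give
$$Tr[X^{1-\lambda}X'^\lambda]\ge Tr[e^{(1-\lambda)\log X+\lambda\log X'}]\ge\frac{e^{-2\bar\beta w}Z(\bar\beta)}{Z(\beta)^{1-\lambda}Z(\beta')^\lambda}.$$
Put $q_1=\bar\beta/\beta$ and $q_2=\bar\beta/\beta'$. Then $(1-\lambda)/q_1+\lambda/q_2=1$, and H\"older's inequality gives
$$Tr[X^{1-\lambda}X'^\lambda]\le(Tr[X^{q_1}])^{(1-\lambda)/q_1}(Tr[X'^{q_2}])^{\lambda/q_2}.$$
Apply Theorem \ref{limit}, or Theorem \ref{area}, to both factors.
\item[(ii)] Lemma \ref{hp} gives $D_0(X|X')\le D_0(X|Y_{\beta'})+2\beta'w$.
Put $r=\beta/\beta'$, so that $Y_\beta=Y_{\beta'}^r/Tr[Y_{\beta'}^r]$. The non-negativity of $D_0(X|X'^r/Tr[X'^r])$ reads
$$r\big(D_0(X|Y_{\beta'})-D_0(X|X')\big)\le D_0(X|Y_\beta)+\log Tr[X'^r]-\log Tr[Y_{\beta'}^r].$$
The right side has the stated order by Lemma \ref{hp} and the same two theorems.
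\end{itemize}
\hfill\qed

\begin{Rem}
Part (ii) says that the relative entropy per site is $\beta'$ times the excess free energy per site.
By \cite{Wes}, this can fail when $X$ comes from an arbitrary translation invariant state.
\end{Rem}

Finally we consider the $\lambda$-expectation value $Tr[X^{1-\lambda}A]$ used in \cite{Fur}.
After normalization, it is the expectation in the escort state $\widetilde X\equiv X^q/Tr[X^q]$.
This state obeys the ordinary maximum entropy principle up to a surface term.

\begin{The}\label{escort}
Let $\Phi$ have finite range, and let $\beta>0$ and $q>0$. There is a constant $C=C(\Phi,\beta,q)$ such that every equilibrium matrix $X$ satisfies
$$D_0(\widetilde X|Y_{q\beta})\le C|\partial\Lambda|.$$
In particular, $S_0(\rho)\le S_0(\widetilde X)+C|\partial\Lambda|$ for every density matrix $\rho$ with $Tr[\rho H]\le Tr[\widetilde XH]$.
\end{The}
{\it Proof}:
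Take $\tau$ as in the proof of Theorem \ref{area}, and put $q'=q\beta/(\beta-2\tau)>q$ and $G=\log X-\log Y_\beta$. Then
$$q'(\log X+2\tau H)=q'G-q\beta H-q'\log Z(\beta)I.$$
So Lemma \ref{gt} and (\ref{weighted}) with $u=\tau$ give $Tr[e^{\log Y_{q\beta}+q'G}]\le e^{C'|\partial\Lambda|}$, where $C'$ depends only on $\Phi,\beta$ and $q$.
The relative entropy of $\widetilde X$ with respect to the normalization of this exponential is non-negative. Hence
$$q'\,Tr[\widetilde XG]\le D_0(\widetilde X|Y_{q\beta})+C'|\partial\Lambda|.$$
On the other hand, the lower bound in Theorem \ref{half} gives
$$D_0(\widetilde X|Y_{q\beta})=q\,Tr[\widetilde XG]-\log\frac{Tr[X^q]}{Tr[Y_\beta^q]}\le q\,Tr[\widetilde XG]+2q\beta w.$$
Since $q<q'$, the two inequalities prove the first claim. For the second, $D_0(\rho|Y_{q\beta})\ge0$ gives
$$S_0(\rho)\le q\beta\,Tr[\widetilde XH]+\log Z(q\beta)=S_0(\widetilde X)+D_0(\widetilde X|Y_{q\beta}).$$
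\hfill\qed

\medskip
For integer $q$, the passage from $X$ to $\widetilde X$ is known as virtual cooling \cite{Cot}. The last corollary justifies it for spatial averages.

\begin{Cor}
Let $\Phi$ have finite range and let $q=1-\lambda>0$. Suppose that $\phi$ is the only translation invariant KMS state at the inverse temperature $q\beta$.
For a local observable $A$, let $A_\Lambda$ be the sum of its translates supported in $\Lambda$. Then the equilibrium matrices at $\beta$ satisfy
$$\lim_\Lambda\frac1{|\Lambda|}\,\frac{Tr[X^{1-\lambda}A_\Lambda]}{Tr[X^{1-\lambda}]}=\phi(A).$$
\end{Cor}
{\it Proof}:
The function $f(t)\equiv\lim|\Lambda|^{-1}\log Tr[e^{-q\beta H+tA_\Lambda}]$ has the derivative $\phi(A)$ at $t=0$, by the uniqueness of $\phi$ \cite[Section 6.2.4]{BR}.
The non-negativity of $D_0$ gives
$$t\,Tr[\widetilde XA_\Lambda]\le D_0(\widetilde X|Y_{q\beta})+\log Tr[e^{-q\beta H+tA_\Lambda}]-\log Z(q\beta).$$
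By Theorem \ref{escort}, every limit point $v$ of $|\Lambda|^{-1}Tr[\widetilde XA_\Lambda]$ satisfies $tv\le f(t)-f(0)$ for all real $t$. Hence $v=\phi(A)$.
\hfill\qed

\end{document}
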